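# On Policy Switching Against Opponents Who Switch in Secret

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy switching agents are usually analyzed against an opponent who picks one policy from a known set and keeps it. We study finite Markov games in which the opponent may also change its policy a bounded number of times, adaptively and unobserved, with no horizon and no discounting. Earlier algorithms for this setting allow no change at all. We first show that a single change defeats lookahead: a game can be lost almost surely and yet look nearly safe up to a horizon that is a tower of exponentials in its number of states. Our main result is that the minimax cost, and a switching rule that achieves it, can nevertheless be approximated in exponential time. This holds for every switching budget and every cost determined by the states visited infinitely often, including win/lose/draw and parity objectives. Lastly, we show that the problem is EXPTIME-hard with one switch, which settles its complexity.

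## 1 Introduction

An agent in a complex game can simplify its task by describing the opponent with a set of known policies. Any guarantee obtained in this way depends on how the opponent may use that set. Assuming that it keeps one policy forever is optimistic, while letting it choose afresh at every step makes its past behavior uninformative. Between these lies an opponent who changes its mind a few times without saying when.

Policy switching was analyzed for MDPs by Chang, Givan, and Chong (2004), and carried to games by Chang (2006) and Sailer, Buro, and Lanctot (2007). King, Fern, and Hostetler (2013) showed that repeatedly choosing the minimax policy can be arbitrarily bad. They proposed a rule that remembers a promised cost, and asked for guarantees that allow a bounded amount of switching.

Against an opponent who never switches, the problem is a multiple-environment MDP. Its undiscounted value can be approximated for two policies (Raskin and Sankur 2014) and for any number (Chatterjee et al. 2025; Bordais and Raskin 2026). These algorithms eventually discard policies that the evidence has refuted, which is unsafe when a refuted policy can return. General methods do not help, since undiscounted POMDP values cannot be approximated at all (Madani, Hanks, and Condon 2003). Positive results for hidden stochastic games use a forgetting condition (Chatterjee et al. 2026) that we do not assume. Mannor, Mebel, and Xu (2012) limit the number of deviations from a nominal model, whereas one switch here alters every later step.

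Our first contribution is a counterexample: with one hidden switch, no elementary horizon approximates the unbounded game. Next, we give an exponential-time approximation algorithm for every switching budget. To our knowledge, even computability was not known for one switch. Finally, we prove a matching hardness result.

## 2 Bounded Hidden Switching

Fix a finite Markov game with $n$ states $S$, initial state $s_0$, and action set $A$ for the minimizing agent. The opponent has a finite set $\Phi$ of stationary, possibly stochastic policies. Each $\phi\in\Phi$ induces a transition law $P_\phi(s'\mid s,a)$. All probabilities are integer multiples of $p$, where $1/p$ is an integer.

The agent sees the states and its own actions, and a *strategy* $\sigma$ maps such histories to distributions over $A$. If $A$ is a policy set $\Pi$, a strategy is a switching rule. The opponent's last action, or a budget on the agent's own switches, can be recorded in the state.

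An *$\ell$-switch opponent* chooses its policy at step $t$ from the history up to $s_t$, without seeing $a_t$, and changes policy at most $\ell$ times. A play costs $c(U)\in[0,1]$, where $U$ is the set of states visited infinitely often. The *minimax cost* is

$$v_\ell=\inf_\sigma\ \sup_{\ell\text{-switch opponents}} E[c(U)].$$

As input, probabilities are written in binary, $\ell$ is written in unary, and $c$ is a circuit with rational output. The best prior result is the following.

**Theorem 2.1** (Bordais and Raskin 2026). *For parity objectives, distinguishing $v_0\le\alpha$ from $v_0\ge\alpha+\epsilon$ is in EXPSPACE. It is in PSPACE when probabilities are written in unary.*

To handle switches, we track the cost against each situation the opponent could be in. A *mode* $j$ consists of a policy, with law $P_j$, and a number $\rho(j)\in\{0,\dots,\ell\}$ of switches left. Let $J$ be the set of modes and $m=|J|$. The opponent may move from $j$ to any mode with smaller $\rho$. A vector $z$ is *ordered* if $z_i\le z_j$ whenever $\rho(i)<\rho(j)$.

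Let $z_j^\sigma(s)$ be the worst-case cost of $\sigma$ from $s$ against an opponent in mode $j$, who may switch at once. This vector is ordered. For use in Section 3, we append an *escape coordinate* for each $\phi\in\Phi$ and $U\subseteq S$. It has law $P_\phi$, and its value is the probability of ever being outside $U$ when $\sigma$ plays against $\phi$ forever. Let $I$ be the set of all coordinates, and define

$$Z(s)=\{z\in[0,1]^I:\ z\text{ is ordered, and for every }\kappa>0\text{ some }\sigma\text{ has }z^\sigma(s)\le z+\kappa\}.$$

A *move* at $s$ consists of an action $a$ and a continuation $z^{s'}\in Z(s')$ for every $s'$. Its *vector* $\zeta$ is given by $\zeta_i=\sum_{s'}P_i(s'\mid s,a)z_i^{s'}$.

**Lemma 2.2.** *Each $Z(s)$ is compact and convex, and $v_\ell=\min_{z\in Z(s_0)}\max_{j\in J}z_j$. Every $z\in Z(s)$ is coordinatewise at least some convex combination of vectors of moves at $s$.*

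*Proof.* Compactness and the formula for $v_\ell$ follow from the definition. A lottery between two strategies is equivalent to a single strategy (Kuhn 1953), whose vector is at most the corresponding average. This gives convexity. If $\sigma[a,s']$ denotes the continuation of $\sigma$, then every coordinate satisfies

$$z_i^\sigma(s)\ge\sum_a\sigma(a)\sum_{s'}P_i(s'\mid s,a)\,z_i^{\sigma[a,s']}(s'). \tag{1}$$

For a mode, this holds because the opponent may stay in it for one step. Apply (1) to strategies approximating $z$ and take a convergent subsequence. □

We call such a combination, with positive weights, a *decomposition* of $z$.

One might hope to find $v_\ell$ by looking sufficiently far ahead. The following counterexample rules this out in a strong sense. Given $N\ge2$, put $L_N=N$ and $L_i=2^{L_{i+1}}$ for $0\le i<N$.

**Theorem 2.3.** *There is a game with $N+3$ states and $N+1$ opponent policies, whose cost is the indicator of reaching a losing state, such that $v_1=1$. Yet one strategy loses within the first $L_0$ steps with probability at most $8/N$ against every 1-switch opponent.*

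*Proof.* The states are the symbols $0,\dots,N$ and two absorbing states, *win* and *loss*. Play starts at $0$. The actions are *wait* and $e_1,\dots,e_N$, and the policies are $\phi_0,\dots,\phi_N$. Against $\phi_i$, action $e_i$ wins and action $e_{i+1}$ loses, when these exist. After any other action:

- For $i<N$, the next symbol is $i$ with probability $1/2$, and otherwise is uniform on $\{i+1,\dots,N\}$.
- For $i=N$, the agent loses with probability $N^{-2}$, and otherwise the next symbol is $N$.

Call $e_i$ *armed* if the last $L_i$ symbols are all at least $i$. At each step, let the agent draw $i\in\{1,\dots,N\}$ uniformly, play $e_i$ if it is armed, and otherwise wait.

Consider an interval within the first $L_0$ steps during which the opponent uses $\phi_i$. Its expected length before absorption is at most $L_i+N$. For $i=N$, the probability of losing in it is therefore at most $2/N$. For $i<N$, after $t$ steps of the interval $e_{i+1}$ is armed only if the last $\min(t,L_{i+1})$ symbols all exceed $i$. The expected number of such steps is at most

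$$\sum_{t\ge0}2^{-t}+(L_i+N)2^{-L_{i+1}}\le4.$$

Each loses with probability $1/N$. There are at most two intervals, giving the bound $8/N$.

Now suppose $v_1<1$. Let $j_0=(\phi_0,1)$ and $j_i=(\phi_i,0)$ for $i\ge1$. Over all symbols $s$ and $z\in Z(s)$, minimize $(z_{j_0},\dots,z_{j_N})$ lexicographically. Since $z$ is ordered, all these coordinates are below $1$. Fix a decomposition of $z$.

We claim by induction on $i$ that its moves avoid $e_1,\dots,e_i$, and that their continuations at symbols at least $i$ agree with $z$ on $j_0,\dots,j_{i-1}$. This is vacuous for $i=0$. Given the claim for $i$, minimality makes coordinate $j_i$ of those continuations at least $z_{j_i}$. If $i<N$, a move using $e_{i+1}$ has $\zeta_{j_i}=1$. The average is at most $z_{j_i}$, so no such move is used and the continuations equal $z_{j_i}$ in that coordinate. This proves the claim for $i+1$. At $i=N$ we obtain $z_{j_N}\ge N^{-2}+(1-N^{-2})z_{j_N}$, a contradiction. □

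The example iterates the logarithmic delay familiar from change detection (Lorden 1971).

## 3 Promise Policy Switching

The monotone rule of King, Fern, and Hostetler remembers one number, the last worst-case cost it promised. With stochastic transitions, that rule can fail even when $\ell=0$. Suppose a fair coin selects one of two final states, with the following costs against $(\phi_1,\phi_2)$.

| | heads | tails | average |
|---|---|---|---|
| $\pi_1$ | $(0,\ 1)$ | $(1,\ 0)$ | $(0.5,\ 0.5)$ |
| $\pi_2$ | $(0.4,\ 0.4)$ | $(1,\ 1)$ | $(0.7,\ 0.7)$ |

The rule starts with $\pi_1$, promises $0.5$, and switches only after heads. It then pays $0.7$ against $\phi_1$, so their Theorem 3.1 does not hold as stated for stochastic games.

We instead remember one promise per mode, in the manner of self-generating payoff sets (Abreu, Pearce, and Stacchetti 1990) and safe re-solving (Burch, Johanson, and Bowling 2014). The difficulty is that promises must be rounded, and rounding errors accumulate over an unbounded game.

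We treat each mode in one of two ways. An *active* mode's promise must fall in expectation at every step, as in Everett's (1957) conditions for recursive games. This pays for rounding. A *frozen* mode's promise can be held constant, at the price of confining the agent to part of the game. Statistical tests lift the confinement when the evidence contradicts it.

**Stacks.** A nonempty set $E\subseteq S\times A$, with state set $S(E)$, is an *end component* for a transition law if its transitions stay in $S(E)$ and make $S(E)$ strongly connected. In a finite MDP under any strategy, the pairs used infinitely often almost surely form an end component (de Alfaro 1997).

A *stack* $\gamma$ of depth $r$ is a sequence of *layers* $(B_1,E_1),\dots,(B_r,E_r)$ such that:

- The $B_h$ are disjoint nonempty sets of modes, and $E_1\supseteq\dots\supseteq E_r$.
- All modes in $B_h$ have the same law $Q_h$ on $E_h$, and $E_h$ is an end component for $Q_h$.
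- For $h>1$, every transition from $E_h$ that is possible under $Q_h$ is possible under $Q_{h-1}$.

Modes in some $B_h$ are frozen, and the others are active. Put $E_\gamma=E_r$ and $S_\gamma=S(E_\gamma)$, with $E_\emptyset=S\times A$. A nonempty stack is *homogeneous* if $Q_1,\dots,Q_r$ agree on $E_\gamma$.

For $(s,a)\in E_\gamma$, let $\gamma[s,a,s']$ consist of the layers with $Q_h(s'\mid s,a)>0$. This is a prefix of $\gamma$, and its state set contains $s'$.

**The algorithm.** Given $\epsilon\in(0,1)$, put

$$\eta=\frac1{\lceil 8m^2/\epsilon\rceil},\qquad \lambda=\frac\eta4,\qquad \chi=\frac{(\lambda p)^n\eta p^2}{8mb},\qquad \delta=\frac{\chi^{m+1}}{4|A|},$$

where $b$ is the least positive integer for which $4me^{-b}\le p^2\chi^m$. Both $b$ and $\log(1/\delta)$ are polynomial in the input size and $\log(1/\epsilon)$. The numbers $1/\chi$, $1/\delta$ and $\eta/\delta$ are integers.

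A *node* is a triple $(\gamma,s,x)$ with $s\in S_\gamma$ and an ordered vector $x\in([0,2]\cap\delta\mathbb Z)^J$. If $\gamma$ is homogeneous, we also require $x_j\ge c(S_\gamma)$ for every frozen $j$. A set $\mathcal N$ of nodes is *sustainable* if each member $(\gamma,s,x)$ satisfies two conditions.

**(S1)** It has a *plan*: a distribution $\alpha$ over actions with $(s,a)\in E_\gamma$, and weights $\omega(a,s',\nu)\ge0$ with $\sum_\nu\omega(a,s',\nu)=\alpha(a)$ for all such $a$ and all $s'$. Here $\nu$ ranges over nodes of $\mathcal N$ at $s'$ whose stack is $\gamma[s,a,s']$, possibly with one new layer. For each $a$ and $s'$, nodes without a new layer have total weight at least $\delta$. For every mode $j$,

$$\sum_{a,s',\nu}P_j(s'\mid s,a)\,\omega(a,s',\nu)\,x_j(\nu)\le x_j-\delta\,\mathbf 1[j\text{ is active in }\gamma].$$

**(S2)** For each layer $h$ it has a *fallback* $(\gamma^\circ,s,x^\circ)\in\mathcal N$, where $\gamma^\circ$ consists of the first $h-1$ layers and $x_j^\circ\le x_j+3\eta\,\mathbf 1[j\in B_h]$ for all $j$.

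The algorithm starts with all nodes and repeatedly deletes any that violates (S1) or (S2). This leaves the largest sustainable set. It then selects a surviving node $(\emptyset,s_0,x)$ that minimizes $\hat v=\max_jx_j$.

**The switching rule.** Starting at this node, the agent draws $a$ from $\alpha$, observes $s'$, and draws its next node in proportion to $\omega(a,s',\cdot)$. It then tests the layers of that node. Layer $h$, in force since step $t_h$, raises an *alarm* at time $t$ if for some $\phi\in\Phi$ and $t'\in[t_h,t)$,

$$\prod_{\tau=t'}^{t-1}\frac{P_\phi(s_{\tau+1}\mid s_\tau,a_\tau)}{Q_h(s_{\tau+1}\mid s_\tau,a_\tau)}\ \ge\ \frac{|\Phi|(t'+1)(t'+2)}{\eta}. \tag{2}$$

If any layer raises an alarm, the agent moves to the fallback for the lowest such layer.

We can now state the main result.

**Theorem 3.1.** *For every finite game, policy set $\Phi$, budget $\ell$, cost $c$ and $\epsilon\in(0,1)$, the algorithm returns $\hat v$ with $|\hat v-v_\ell|\le\epsilon/2$. The switching rule has expected cost at most $v_\ell+\epsilon$ against every $\ell$-switch opponent. The algorithm runs in time $2^{\mathrm{poly}(L,\,\log(1/\epsilon))}$, where $L$ is the input size.*

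There are exponentially many nodes and (S1) is a linear program, so the time bound is immediate. The other claims follow from Lemmas 3.2 and 3.4.

**Lemma 3.2.** *Started at any node $(\emptyset,s_0,x)$ of a sustainable set, the rule has expected cost at most $\max_jx_j+\epsilon/2$ against every $\ell$-switch opponent.*

*Proof.* Let $j_t$ be the opponent's mode at step $t$, and let $M_t$ be coordinate $j_t$ of the promise used at that step. Promises are ordered, so a switch never increases this quantity. A fallback for layer $h$ at time $t$ can increase it only if $j_{t-1}\in B_h$, and then by at most $3\eta$. Call such a fallback *costly*.

Replace the denominator in (2) by the true law $P_{j_\tau}$. The resulting products are nonnegative supermartingales starting at $1$. By the maximal inequality and a union bound over $\phi$ and $t'$, with probability at least $1-\eta$ none reaches its threshold.

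On this event, a costly fallback must concern a layer that was in force during a change of mode. Otherwise $Q_h$ was the true law throughout the layer's life. There are at most $\ell m$ such layers. So if $T$ is the time of costly fallback number $\ell m+1$, then $\Pr(T<\infty)\le\eta$.

Let $C_t$ count costly fallbacks up to time $t$, and let $D_t$ count earlier steps at which the true mode was active. By (S1) and (S2), the process $M_t-3\eta C_t+\delta D_t$, stopped at $T$, is a supermartingale bounded below. Hence, almost surely on $\{T=\infty\}$, the true mode is active only finitely often and $M_t$ has a limit $M_\infty$. Moreover,

$$E[M_\infty;\,T=\infty]\le\max_jx_j+3\eta(\ell m+1).$$

Since $(3\ell m+4)\eta\le\epsilon/2$, it remains to show that $c(U)\le M_\infty$ almost surely on $\{T=\infty\}$. We use the conditional Borel–Cantelli lemma: an event whose conditional probability is infinitely often above a fixed positive number occurs infinitely often.

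Let $j$ be the final mode, and let $\gamma^*$ consist of the layers that are never removed. Every other layer is eventually removed, so infinitely often the stack is $\gamma^*$ after a fallback or just before a node is drawn. By (S1), nodes with stack exactly $\gamma^*$ are used infinitely often. Thus $j$ is frozen in $\gamma^*$. Also, all sufficiently late state-action pairs lie in $E_{\gamma^*}$.

At every pair used infinitely often, $P_j$ agrees with the law of each layer of $\gamma^*$. To see this, fix a mode $i$ and a time $t'$, and let $Y_t$ be the product of $\sqrt{P_i/P_{j_\tau}}$ over the observed transitions from $t'$ to $t$. This is a nonnegative supermartingale. Whenever the two laws differ, its conditional mean shrinks by a factor bounded away from $1$. The sum of $Y_t$ over those times is therefore finite almost surely. Take $i$ in a permanent layer, and $t'$ after both its creation and the last switch. If the laws differed infinitely often, $Y_t$ would become arbitrarily small, and an impossible transition or an alarm would remove the layer.

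Now suppose state $s$ occurs infinitely often with stack $\gamma^*$. By (S1), every action allowed there is played infinitely often, so its true law is the law of every layer. Each of its successors therefore also occurs infinitely often with stack $\gamma^*$. By strong connectivity, every pair of $E_{\gamma^*}$ is used infinitely often. Hence $U=S_{\gamma^*}$ and $\gamma^*$ is homogeneous. The definition of a node gives $M_t\ge c(U)$ infinitely often. □

**Anchors.** We must now show that the grid contains a sustainable set of nearly optimal cost. The first step attaches exact promises to the frozen modes, by a procedure resembling facial reduction (Borwein and Wolkowicz 1981).

An *anchored stack* $\gamma$ carries a set $F\subseteq I$ and a vector $u\in\mathbb R^F$. The set $F$ consists of the frozen modes and possibly some escape coordinates. Each such escape coordinate has the policy of a frozen mode and has value $0$ in $u$. The prefixes of $\gamma$ are anchored by restrictions of $(F,u)$. Put

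$$Z_\gamma(s)=\{z\in Z(s):z_F=u\}.$$

A move at $s\in S_\gamma$ *conforms* if $\zeta_F=u$, $(s,a)\in E_\gamma$, and $z^{s'}\in Z_{\gamma[s,a,s']}(s')$ for every $s'$. We require three properties.

- **(A1)** $Z_\gamma(s)$ is nonempty for every $s\in S_\gamma$.
- **(A2)** If a distribution over moves at states of $S_\gamma$ has mean vector at most $u$ on $F$, then almost every move conforms.
- **(A3)** If $\gamma$ is homogeneous, then $u_j\ge c(S_\gamma)$ for every frozen $j$.

The empty stack is anchored by $F=\emptyset$. For $q\in\mathbb R_+^J$, write

$$V(\gamma,s,q)=\min_{z\in Z_\gamma(s)}\langle q,z_J\rangle,\qquad q_j^{a,s'}=q_jP_j(s'\mid s,a).$$

Given $q$, call $(s,a)\in E_\gamma$ *good* if

$$\sum_{s'}V(\gamma[s,a,s'],s',q^{a,s'})\le V(\gamma,s,q).$$

By Lemma 2.2 and (A2), every state of $S_\gamma$ has a good pair. Call a pair *quiet* if all modes in the support of $q$ have the same law there, and no transition possible under that law removes a layer. Successors of a quiet pair are taken under this common law.

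**Lemma 3.3.** *Let $\gamma$ be anchored, and let $q$ be a distribution on its active modes with support $B$. Suppose $R\subseteq S_\gamma$ is nonempty, and every good pair at a state of $R$ is quiet and has all its successors in $R$. Then $\gamma$ has an anchored extension by a layer $(B,E)$ with $S(E)\subseteq R$. Its anchor satisfies $\sum_{j\in B}q_ju_j=V(\gamma,s,q)$ for all $s\in S(E)$.*

*Proof.* Over $s\in R$ and $z\in Z_\gamma(s)$, minimize the list $(\langle q,z_J\rangle,z_B)$ lexicographically, and call the minimum $(v,u_B)$. Let $R_1$ be the set of states where it is attained, so that $V(\gamma,s,q)=v$ on $R_1$. Extend $u$ to $F'=F\cup B$ by $u_B$.

Consider a conforming move at a state of $R_1$. If $\langle q,\zeta_J\rangle\le v$, its pair is good and hence quiet. Its list is then an average of lists of continuations in $Z_\gamma(s')$ with $s'\in R$. So every conforming move has a list lexicographically at least $(v,u_B)$. Equality requires a quiet pair whose successors all lie in $R_1$, with continuations equal to $u_B$ on $B$.

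Now take a distribution over moves at states of $R_1$ with mean at most $u$ on $F'$. Almost every move conforms, by (A2). A random list that is lexicographically at least $(v,u_B)$, and whose mean is coordinatewise at most $(v,u_B)$, equals it almost surely. So the equality case holds almost surely.

In particular, by Lemma 2.2, every state of $R_1$ has a quiet pair with all successors in $R_1$. Take a bottom strongly connected component of the graph formed by these pairs, and let $E'$ consist of all such pairs at its states. Adding $(B,E')$ gives a stack $\gamma'$ satisfying (A1) and (A2). If $\gamma'$ is not homogeneous, we are done.

Otherwise all coordinates in $F'$ have one law $Q$ on $E'$, and we must shrink $E'$ to obtain (A3). Fix $\kappa>0$. Call a move at a state of $S(E')$ *bad* if its pair is outside $E'$, or if some $Q$-possible continuation differs from $u$ by at least $\kappa$ in a coordinate of $F'$. The bad moves form a compact set, and none conforms to $\gamma'$. By (A2) and weak compactness, there is $\kappa'>0$ such that every distribution with mean at most $u+\kappa'$ on $F'$ gives them probability at most $1/2$.

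Choose $s\in S(E')$ and a strategy $\sigma$ with $z^\sigma(s)\le u+\kappa'$ on $F'$. Play it against the policy $\phi$ of a mode in $B$, with no switches. At each step, the chosen action and the vectors of the continuation strategies form a move. Up to and including the first bad move, these moves have the same distribution under every $P_i$ with $i\in F'$.

Stop at the first bad move or at a fixed time, whichever comes first. By (1) and optional stopping, the final move has mean at most $u+\kappa'$ on $F'$. Letting the fixed time grow, we find that with probability at least $1/2$ no bad move ever occurs.

Let $z(t)$ be the vector of the continuation strategy at time $t$, and let $U$ be the set of states visited infinitely often. Almost every play without a bad move has the following properties.

1. The pairs used infinitely often form an end component inside $E'$.
2. For every frozen mode $j$ of $\gamma'$, we have $c(U)\le u_j+\kappa$. Indeed, $z_j(t)$ is at least the conditional expected cost under $P_j$, which tends to $c(U)$ by Lévy's zero–one law. The measures for $P_j$ and $P_\phi$ agree on plays confined to $E'$.
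3. The escape coordinate $z_{(\phi,U)}(t)$ tends to $0$, again by Lévy's law.

Choose one such play for each $\kappa$. Along a sequence $\kappa\to0$, the same $U$ recurs. Then $c(U)\le u_j$ for all frozen $j$. By compactness, each $s\in U$ has a vector in $Z_{\gamma'}(s)$ whose coordinate $(\phi,U)$ is zero.

Let $E$ consist of the pairs of $E'$ at states of $U$ with all successors in $U$. By property 1, it is an end component with state set $U$. Use the layer $(B,E)$, and add coordinate $(\phi,U)$ to the anchor with value $0$. We have shown (A1) and (A3). For (A2), a move with $\zeta_{(\phi,U)}=0$ has that coordinate zero in every $Q$-possible continuation. The coordinate is $1$ at states outside $U$, so all those successors lie in $U$. Together with (A2) for $\gamma'$, this gives conformity. □

Lemma 3.3 leaves three possibilities. Without raising its cost, the agent can reach an informative step, a step that may remove a layer, or a place where it can add a layer. The next proof gives a small reward for each and spreads that reward over the preceding steps.

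**Lemma 3.4.** *Some sustainable set contains a node $(\emptyset,s_0,x)$ with $\max_jx_j\le v_\ell+\epsilon/2$.*

*Proof.* Let $\mathcal Q$ be the finite set of distributions obtained by normalizing nonzero vectors in $[0,1]^J$ whose coordinates are multiples of $\chi^{m+1}$. Starting with the empty stack, give each anchored stack one child for each $q\in\mathcal Q$ and $R$ to which Lemma 3.3 applies. This produces a finite tree of depth at most $m$.

*Step 1: adding rewards.* Define

$$\Psi=\Big\{\psi\in[0,1]^J:\sum_je^{-b\psi_j}\le1\Big\},\qquad f(q)=\min_{\psi\in\Psi}\langle q,\psi\rangle.$$

The convex set $\Psi$ describes a truncated logarithmic scoring rule. With $|q|=\sum_jq_j$ and $\mathrm{Ent}(q)=\sum_jq_j\ln(|q|/q_j)$, we have

$$\mathrm{Ent}(q)\le b f(q)\le \mathrm{Ent}(q)+2me^{-b}|q|. \tag{3}$$

The first bound is Gibbs' inequality. For the second, take $e^{-b\psi_j}=(1-me^{-b})q_j/|q|+e^{-b}$.

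For a stack of depth $r$, let $X^0_\gamma(s)$ consist of all vectors $z_J+\eta k$, where $z\in Z_\gamma(s)$, $\psi\in\Psi$, and

$$k_j=3m\rho(j)+\begin{cases}3(h-1)&\text{if }j\in B_h,\\ 3r+1+\psi_j&\text{if }j\text{ is active.}\end{cases}$$

The second term lies in $[0,3m-1]$. Hence $k_j\le3m^2$, and $k_j\ge k_i+1$ whenever $\rho(j)>\rho(i)$.

Define nonempty compact convex subsets of $[0,2]^J$ by three simultaneous equations.

- $Y_\gamma(s)$ is the convex hull of $X_\gamma(s)$ and the sets $X_{\gamma'}(s)$ for children $\gamma'$ with $s\in S_{\gamma'}$.
- $G_\gamma(s)$ is the convex hull of the vectors $\big(\sum_{s'}P_j(s'\mid s,a)x^{s'}_j\big)_{j\in J}$ with $(s,a)\in E_\gamma$ and $x^{s'}\in Y_{\gamma[s,a,s']}(s')$.
- $X_\gamma(s)=(1-\lambda)X^0_\gamma(s)+\lambda G_\gamma(s)$.

These equations define a $\lambda$-contraction on $X$ in the Hausdorff metric of the maximum norm. They have a unique solution, reached by iteration from $X^0$. Every point of $X_\gamma(s)$ is within $2\lambda$ of $X^0_\gamma(s)$, and conversely.

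A transition possible for a frozen mode never removes that mode's layer. So throughout the iteration, each frozen coordinate keeps the constant value $u_j+\eta k_j$ in all three sets.

Let $w^0,w,y,g$ denote the minima of $\langle q,\cdot\rangle$ over $X^0,X,Y,G$, as functions of $(\gamma,s,q)$ with $q\ge0$. Using a good pair and keeping $\psi$ unchanged gives

$$\min_a\sum_{s'}w^0(\gamma[s,a,s'],s',q^{a,s'})\le w^0(\gamma,s,q).$$

Induction along the iteration therefore gives $g\le w^0$ and $y\le w\le w^0$. Write $d=w^0-g\ge0$. Then

$$w^0-y\ge\lambda d,\qquad w-g=(1-\lambda)d. \tag{4}$$

*Step 2: a uniform gain.* Fix $\gamma$. Let $q\in\mathcal Q$ be supported on active modes, with all positive coordinates at least $\theta\ge\chi^m$. We claim that

$$d(\gamma,s,q)\ge4m\chi\theta\qquad\text{for all }s\in S_\gamma. \tag{5}$$

For any good pair $(s,a)$, the definitions give

$$d(\gamma,s,q)\ge\eta\Big(f(q)-\sum_{s'}f(q^{a,s'})\Big)+3\eta\beta+\sum_{s'}(w^0-y)(\gamma[s,a,s'],s',q^{a,s'}), \tag{6}$$

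where $\beta$ is the probability that a layer is removed when the mode is drawn from $q$. All three terms are nonnegative.

Suppose first that two modes in the support have different laws at $(s,a)$. Those laws are at total variation distance at least $p$. By Pinsker's inequality, the mutual information $\mathrm{Ent}(q)-\sum_{s'}\mathrm{Ent}(q^{a,s'})$ is at least $\theta p^2$. By (3) and the choice of $b$, the first term of (6) is at least $\eta\theta p^2/(2b)$. If instead the laws agree but a layer can be removed, the second term is at least $3\eta p$. So any state with a good pair that is not quiet has $d\ge\eta\theta p^2/(2b)$.

If $(s,a)$ is good and quiet, each $q^{a,s'}$ is a multiple of $q$. By (4) and (6), every successor $s'$ satisfies

$$d(\gamma,s,q)\ge p\,(w^0-y)(\gamma,s',q)\ge p\lambda\, d(\gamma,s',q). \tag{7}$$

Let $R$ be the set of states reachable from $s$ by one or more good quiet steps. If $s$ or a state of $R$ has a good pair that is not quiet, apply (7) along a shortest path to it. This gives $d(\gamma,s,q)\ge(p\lambda)^n\eta\theta p^2/(2b)=4m\chi\theta$.

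Otherwise Lemma 3.3 applies to $q$ and $R$, and gives a child $\gamma'$. At any $s'\in S_{\gamma'}$, passing to this child preserves $V$ and lowers $k_j$ by at least $1$ on the support of $q$. Thus

$$(w^0-y)(\gamma,s',q)\ge w^0(\gamma,s',q)-w^0(\gamma',s',q)\ge\eta.$$

Applying (7) along a path of between $1$ and $n$ steps gives $d(\gamma,s,q)\ge(p\lambda)^n\eta$. This proves (5).

Now let $q$ be any distribution on the active modes. Its largest coordinate is at least $\chi$, so one of the $m$ intervals $[\chi^{i+1},\chi^i)$, $1\le i\le m$, contains no coordinate. Round $q$ down to multiples of $\chi^{i+1}$, obtaining $\bar q$. Every positive coordinate of $\bar q$ is at least $\chi^i$. By (5), homogeneity, and the fact that all our sets lie in $[0,2]^J$,

$$d(\gamma,s,q)\ge d(\gamma,s,\bar q)-2|q-\bar q|\ge4m\chi^{i+1}-2m\chi^{i+1}\ge2\chi^{m+1}.$$

By (4), $w-g\ge\chi^{m+1}$ for every such $q$. The minimax theorem now shows that for each $x\in X_\gamma(s)$ there is $\xi\in G_\gamma(s)$ with

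$$\xi_j\le x_j-\chi^{m+1}\quad\text{for every active }j.$$

The frozen coordinates of $\xi$ and $x$ are equal.

*Step 3: rounding.* Round every vector of every $X_\gamma(s)$ up to the grid, and forget the anchors. We check that this gives a sustainable set.

In $X^0$, the ordering inequalities hold with margin $\eta=4\lambda$. They therefore hold in $X$, and rounding preserves them. Property (A3) gives the condition on homogeneous stacks. So the rounded triples are nodes.

For (S1), the definitions of $G$ and $Y$ express $\xi$ as the expected promise of a plan with continuations in the sets $X$. With probability $|A|\delta$, replace this plan by one that picks an allowed action uniformly and adds no layer. This supplies the required weights $\delta$, and raises active coordinates by at most $2|A|\delta$. Rounding adds at most $\delta$. Since $\chi^{m+1}=4|A|\delta$, slack at least $\delta$ remains. Each frozen coordinate is the same constant before and after every transition possible for it, so rounding causes no error there.

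For (S2), let $x\in X_\gamma(s)$ be within $2\lambda$ of $z_J+\eta k$. Since $z\in Z_{\gamma^\circ}(s)$, some $x^\circ\in X_{\gamma^\circ}(s)$ is within $2\lambda$ of $z_J+\eta k^\circ$, where $k^\circ$ is a reward vector for $\gamma^\circ$. Coordinates that remain frozen are unchanged. For $j\in B_h$ we have $k_j^\circ\le k_j+2$, and for all remaining modes $k_j^\circ\le k_j-1$. Since $4\lambda=\eta$, (S2) holds, and rounding preserves it.

Finally, choose $z\in Z(s_0)$ attaining $v_\ell$. A corresponding point of $X_\emptyset(s_0)$ rounds to a vector whose coordinates are at most $v_\ell+3m^2\eta+2\lambda+\delta\le v_\ell+\epsilon/2$. □

## 4 Hardness

Exponential time is needed already for one switch and constant transition probabilities. Without switching, such instances are in PSPACE by Theorem 2.1.

**Theorem 4.1.** *Given a game and a unary integer $N$, it is EXPTIME-hard to distinguish $v_1\le1/2$ from $v_1\ge1/2+1/(100N)$. This holds when all probabilities are multiples of $1/4$ and the cost is the indicator of reaching a losing state.*

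*Proof.* We reduce from acceptance by an alternating Turing machine with $N$ binary cells, binary branching, and no infinite computations. This problem is EXPTIME-complete (Chandra, Kozen, and Stockmeyer 1981).

**Construction.** The game state stores the machine's control state and head position, but not its tape. Under policy $\phi_0$, each machine step is simulated by a sweep over the cells. At each cell there is a *read* step, in which the agent announces a bit, followed by a *write* step, whose state displays the cell's new bit. The new bit is the announced bit, except under the head, where the machine's rule determines it. A *reset* sweep ignores announcements and writes the initial configuration.

Between sweeps, a rejecting control state leads to loss and an accepting one leads to a reset. Otherwise a reset occurs with probability $1/2$. If it does not occur, the next branch is chosen by the agent in an existential state and by a fair coin in a universal state.

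For each cell $i$ and bit $e$ there is also a policy $\phi_{i,e}$. It acts like $\phi_0$, with two exceptions:

- Writing $e$ to cell $i$ loses with probability $1/2$.
- Reading cell $i$ ends the game. Announcing $e$ wins, and announcing the other bit wins or loses with equal probability.

An initial step leads to a reset under $\phi_0$ and to a win under every other policy. So only opponents who begin with $\phi_0$ matter.

**Accepting machines.** The agent announces the last bit written to each cell and follows an accepting strategy. It never reaches rejection. After a switch to $\phi_{i,e}$, cell $i$ is written at most once before it is read. If $e$ is written, the write loses with probability $1/2$ and the read is safe. Otherwise only the read carries risk. Hence $v_1\le1/2$.

**Rejecting machines.** Let $\mu=1/(100N)$ and suppose $v_1<1/2+\mu$. Minimize coordinate $(\phi_0,1)$ over all non-absorbing $s$ and $z\in Z(s)$, and call the minimizers $(s,z)$ *minimal*. Policy $\phi_0$ never leads to a win. Thus every move in a decomposition of a minimal pair leads, under $\phi_0$, only to minimal pairs. We choose moves and chance outcomes that lead to loss, a contradiction.

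Write $z_{i,e}$ for coordinate $(\phi_{i,e},0)$. By ordering, it is below $1/2+\mu$ at every minimal pair. First steer to a reset. From then on, a cell to which $e$ has been written has *debt* $z_{i,e}$, evaluated at the current pair, until it is next read. Let $D$ be the sum of the debts from the previous sweep plus eight times the sum from the current sweep. Initially $D=0$. We maintain $D<1/2$ as follows.

- *Writes.* The new debt averages less than $2\mu$ over the moves, and existing debts do not increase on average. Some move therefore raises $D$ by at most $16\mu$.
- *Reads.* If the cell has debt $d$, false announcements have total weight at most $2d$. Some truthful move leaves $D$ at most $(D-d)/(1-2d)\le D$. During the first reset there is no debt to check, and some move does not increase $D$.
- *Between sweeps.* Choose the outcome with no reset and, at a universal state, a rejecting branch. At an existential state every branch rejects. The chosen outcome has probability at least $1/4$, so for some move the total debt grows by a factor of at most $4$. Its weight falls from $8$ to $1$, so $D$ is at least halved.

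Thus $D\le32N\mu<1/2$ throughout. The simulation is faithful and stays in rejecting configurations, so it reaches loss. □

## 5 Summary and Future Work

A single hidden switch can make every lookahead of elementary length misleading. Even so, the minimax cost against any bounded number of switches can be approximated in exponential time, and the corresponding gap problem is EXPTIME-complete. A nearly optimal agent needs a vector of promises with polynomially many bits, a short stack of commitments, and likelihood-ratio tests.

These results concern explicitly given games with exact models of the opponent's policies, and the algorithm is not practical for real-time play. Three extensions remain open: long-run average costs, policies with hidden internal state, and budgets on switches by the agent that the opponent cannot observe.

## References

Abreu, D.; Pearce, D.; and Stacchetti, E. 1990. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58:1041–1063.

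Bordais, B.; and Raskin, J.-F. 2026. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.

Borwein, J.; and Wolkowicz, H. 1981. Facial reduction for a cone-convex programming problem. *Journal of the Australian Mathematical Society* 30:369–380.

Burch, N.; Johanson, M.; and Bowling, M. 2014. Solving imperfect information games using decomposition. In *AAAI 2014*.

Chandra, A.; Kozen, D.; and Stockmeyer, L. 1981. Alternation. *Journal of the ACM* 28:114–133.

Chang, H. S. 2006. On combining multiple heuristic policies in minimax control. In *MTNS 2006*.

Chang, H.; Givan, R.; and Chong, E. 2004. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems* 14:309–341.

Chatterjee, K.; Doyen, L.; Raskin, J.-F.; and Sankur, O. 2025. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.

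Chatterjee, K.; Lurie, D.; Saona, R.; and Ziliotto, B. 2026. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

de Alfaro, L. 1997. *Formal Verification of Probabilistic Systems*. Ph.D. thesis, Stanford University.

Everett, H. 1957. Recursive games. In *Contributions to the Theory of Games III*, 47–78.

King, B.; Fern, A.; and Hostetler, J. 2013. On adversarial policy switching with experiments in real-time strategy games. In *ICAPS 2013*.

Kuhn, H. 1953. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, 193–216.

Lorden, G. 1971. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics* 42:1897–1908.

Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147:5–34.

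Mannor, S.; Mebel, O.; and Xu, H. 2012. Lightning does not strike twice: Robust MDPs with coupled uncertainty. In *ICML 2012*.

Raskin, J.-F.; and Sankur, O. 2014. Multiple-environment Markov decision processes. In *FSTTCS 2014*. arXiv:1405.4733.

Sailer, F.; Buro, M.; and Lanctot, M. 2007. Adversarial planning through strategy simulation. In *CIG 2007*, 80–87.
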